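# Data-Driven Sliding Variables for Generic Polynomial Systems of Odd Degree: A Connectivity Criterion in Dimension at Least Six

Claude

*Autonomous unpublished manuscript*

**Abstract.** A recent data-driven sliding mode design assumes that the polynomial upper dynamics of the plant admit a globally stabilizing static virtual control. We study when this is true. We consider upper dynamics of odd degree $D\ge3$, with $n\ge6$ states and $r\le n-3$ additive virtual inputs, whose coefficients lie outside a proper algebraic set. For $r\ge2$, a continuous global stabilizer exists if and only if the origin lies in an unbounded component of the set of forced equilibria. For $r=1$, this condition is necessary, and it is sufficient when all equilibria on one unbounded half-branch through the origin are linearly stabilizable. The stabilizer that we construct is smooth, gives input-to-state stability, and tolerates small errors in every coefficient. Hence, whenever the construction applies, every data set with a small enough noise-to-signal ratio admits a sliding variable that is valid for all plants consistent with it. A continuous second-order sliding mode controller enforces this variable semiglobally. These are existence results, and no efficient synthesis is claimed.

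## 1 Introduction

A sliding mode design first selects a manifold on which the plant behaves well and then forces the state onto it. The second step needs little model knowledge. Samari, Incremona, Ferrara and Lavaei (2025) exploit this by splitting the plant into polynomial upper dynamics, which are learned from noisy data, and lower dynamics, which are never modeled. Their sliding variable is the difference between the last state and a static virtual control for the upper dynamics. They assume that a suitable virtual control exists, and they search for one through a sufficient condition with a quadratic Lyapunov function.

Related sufficient conditions are given by Guo et al. (2022) and Bisoffi et al. (2022). Huang et al. (2025) document the conservatism of such conditions and reduce it with density functions. When one of these tests fails, the cause may be the test, the data, or the plant. Telling these causes apart is a question of data informativity (van Waarde et al., 2020), and it requires knowing which polynomial plants are globally stabilizable by static feedback at all.

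The model-based literature answers this only in part. Generic polynomial systems of odd degree are globally controllable (Jurdjevic and Kupka, 1985). Controllability gives discontinuous stabilizers (Clarke et al., 1997) and, under local hypotheses, time-varying ones (Coron, 1995). Continuous static feedback faces topological obstructions (Brockett, 1983; Coron, 1990). Positive results for it use a structural hypothesis (Andreini et al., 1988) or low dimension (Coron and Praly, 1991; Dayawansa et al., 1995; Jerbi et al., 2016). Even a stabilizable homogeneous system need not have a homogeneous stabilizer (Sepulchre and Aeyels, 1996), and stability of homogeneous polynomial vector fields is undecidable (Shevchenko et al., 2026). To our knowledge, no exact criterion is available for generic nonhomogeneous systems in high dimension.

**Central Contribution.** For generic upper dynamics of odd degree $D\ge3$, with $n\ge6$ states and $1\le r\le n-3$ virtual inputs, we prove the following.

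*(i)* If $r\ge2$, a continuous static global stabilizer exists if and only if the component of the origin in the equilibrium set is unbounded. Both alternatives occur on open sets of plants.

*(ii)* If $r=1$, the same condition is necessary. It is sufficient when some path from the origin to infinity consists of linearly stabilizable equilibria. The remaining single-input plants are not decided here.

*(iii)* Under the sufficient conditions in (i) and (ii), all data with a small enough noise-to-signal ratio are informative, and a continuous input enforces the sliding manifold semiglobally. If the component is bounded, no data are informative.

The necessity is a standard degree argument, and the new content is sufficiency. The proof borrows the Lie saturation argument of Jurdjevic and Kupka (1985), with continuous dependence on parameters as in Agrachev and Sarychev (2005). It uses periodic trajectories with controllable linearization and general position, as in Coron (1992, 1995), and curves of invariant rays, as in Dayawansa et al. (1995). Its plan resembles the cancellation of critical points in Milnor (1965).

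**Notation.** Smooth means $C^\infty$. A prime denotes a Jacobian, $\partial_a$ is the derivative along a vector $a$, and $\lfloor\lambda\rceil^\theta=|\lambda|^\theta\operatorname{sign}\lambda$. The letters $c$ and $C$ denote positive constants that may change between formulas. ISS means input-to-state stable, and GAS means globally asymptotically stable.

## 2 Problem Formulation

### 2.1 System Description

**Definition 1.** The system is
$$\dot x=p(x)+Bv+d_1,\qquad \dot v=f(x,v)+\Gamma u+d_2, \tag{1}$$
with $x\in\mathbb R^n$ and $v,u\in\mathbb R^r$. The map $p$ is polynomial of degree at most $D$, with $p(0)=0$, and $B$ is a constant matrix. The map $f$ is $C^1$, and $\Gamma\succ0$ is constant and diagonal. All four are unknown. The first equation is the *upper dynamics*, and $(p,B)$ is the *plant*. □

Samari et al. (2025) consider the case $r=1$.

**Assumption 1.** $D\ge3$ is odd, $n\ge6$, and $1\le r\le n-3$. □

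**Assumption 2.** The disturbances $d_1,d_2$ are $C^1$ and bounded, with bounded derivatives. □

Write $p(x)=\mathcal A\mathcal M(x)$, where $\mathcal M$ lists all monomials of degrees $1,\dots,D$, and put $\mathcal S=[B\ \ \mathcal A]$. Let the columns of $\mathcal G$ be samples of $(v,\mathcal M(x))$, and let those of $\mathcal O^+$ be noisy samples of $\dot x$. A plant $\tilde{\mathcal S}$ is *consistent* with the data if
$$(\mathcal O^+-\tilde{\mathcal S}\mathcal G)(\mathcal O^+-\tilde{\mathcal S}\mathcal G)^\top\preceq\mathcal Y .$$
The known matrix $\mathcal Y$ accounts for $d_1$ and the differentiation error, so the true plant is consistent. The *noise-to-signal ratio* is $\lambda_{\max}(\mathcal Y)/\lambda_{\min}(\mathcal G\mathcal G^\top)$.

### 2.2 Design Approach

We seek a sliding variable $\sigma=v-\varphi(x)$.

**Definition 2.** The data are *informative* if one smooth $\varphi$ with $\varphi(0)=0$ makes $\dot x=\tilde p(x)+\tilde B\varphi(x)+d_1$ ISS for every consistent plant $(\tilde p,\tilde B)$. □

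**Problem 1.** Decide which plants admit a globally stabilizing $\varphi$, and for which plants accurate data are informative. □

The answer involves the set of forced equilibria,
$$\mathcal E=\{x:\ p(x)\in\operatorname{im}B\},$$
and the connected component $\mathcal E_0$ of $\mathcal E$ that contains the origin. A point $x\in\mathcal E$ is *stabilizable* if the pair $(p'(x),B)$ is.

The construction has three parts. Along a path of equilibria from the origin to infinity, we build a thin region that drains into the origin. Outside it, a large input sends trajectories to infinity along a fixed direction. Finally, while a trajectory escapes, the logarithm of its size can serve as a clock. A static feedback can therefore imitate a time-varying one, and we use this to sweep all escaping trajectories into the thin region.

## 3 Data-Driven Framework

Assumption 1 is in force throughout. Until Section 3.5, $v$ is the input and $d_1=0$. Put $k=n-r$, and choose linear coordinates $x=(y,w)\in\mathbb R^k\times\mathbb R^r$ in which $B=[0\ \ I]^\top$. Let $g$ be the $y$-component of $p$, so that $\mathcal E=\{g=0\}$. Let $p_\infty$ and $g_\infty$ be the homogeneous parts of degree $D$. We call $\dot x=p_\infty(x)+Bv$ the *leading system*, and we put $\mathcal E_\infty=\{|x|=1:\ g_\infty(x)=0\}$.

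### 3.1 Equilibria of Generic Plants

**Lemma 1.** *If $\mathcal E_0$ is bounded, then no continuous feedback makes the origin GAS.*

**Proof:** The algebraic set $\mathcal E$ has finitely many components. Hence there is a bounded open set $\Omega\supset\mathcal E_0$ with $g\ne0$ on $\partial\Omega$. Any closed-loop field has the form $(g,F_w)$. Deforming $F_w$ linearly into a nonzero constant shows that its degree on $\Omega$ is zero. A GAS origin would be its only zero and would have index $(-1)^n$ (Krasnosel'skii and Zabreiko, 1984; Coron, 1990). ∎

**Definition 3.** Let $a_0$ be the first column of $B$. The plant is *generic* if $\operatorname{rank}B=r$ and the following hold.

- **(G1)** The pairs $(p_\infty'(a_0),a_0)$ and $(p'(0),B)$ are controllable.
- **(G2)** $g'$ has rank $k$ on $\mathcal E$, and $g_\infty'$ has rank $k$ on $\mathcal E_\infty$.
- **(G3)** $(p'(x),B)$ is controllable for all but finitely many $x\in\mathcal E$.
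- **(G4)** For a dense set of points $x=(y,w)\in\mathcal E_\infty$, the pair $(p_\infty'(x),B)$ is controllable, and $y$ and $g_\infty(a_0)$ are linearly independent.
- **(G5)** Each of these sets has codimension at least $k$: in $\mathcal E$, the nonzero points with $y=0$; in $\mathcal E\times\mathcal E$, the pairs of distinct points with equal $y$; in the unit tangent bundle of $\mathcal E$, the vectors lying in $\operatorname{im}B$. □

**Lemma 2.** *The nongeneric plants lie in a proper algebraic set.*

**Proof:** The conditions are semialgebraic, so it suffices to prove them for almost every $p$ when $B$ is fixed and has rank $r$. We count dimensions. Suppose that, at each point of a $j$-dimensional semialgebraic set, an event imposes $i$ conditions on $p$. Then for almost every $p$ the event occurs on a set of dimension at most $j-i$.

The matrices $p_\infty'(a_0)$ and $p'(0)$ are arbitrary, which gives (G1). At $x\neq0$, the jet $(g(x),g'(x))$ is arbitrary. Rank deficiency of $g'$ has codimension $r+1$. Uncontrollability of $(\partial_yg,\partial_wg)$, which is equivalent to that of $(p',B)$, has codimension $r$. This gives (G3) and the first half of (G2). The values of $g$ at two distinct nonzero points are independent, and $g(x)=0$, $\partial_wg(x)\,\dot w=0$ are $2k$ independent conditions when $\dot w\neq0$. This gives (G5); the origin itself contributes only sets of the allowed dimensions.

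On the unit sphere, $g_\infty'(x)$ is arbitrary, and $g_\infty(x)=0$ means $g_\infty'(x)x=0$. This imposes $k$ conditions, and rank deficiency imposes $r$ more, which completes (G2). For $y\ne0$, controllable pairs with $g_\infty'(x)x=0$ exist: apply state feedback to a chain of integrators whose kernel is $\mathbb Ry$. Also, $g_\infty(a_0)$ is independent of $g_\infty(x)$. So the points that violate (G4), including those with $y=0$, form a set of dimension at most $r-2$ in the $(r-1)$-dimensional manifold $\mathcal E_\infty$. ∎

**Lemma 3.** *Let the plant be generic. Suppose that $\mathcal E$ contains an unbounded path of stabilizable points starting at the origin. If $r\ge2$, this holds whenever $\mathcal E_0$ is unbounded. Then there is a smooth curve $\gamma:[-4,\infty)\to\mathcal E$ of stabilizable points such that:*

- *$\gamma(0)=0$, and the $y$-component of $\gamma$ is a proper embedding;*
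- *for large $s$, $\exp(-s)\gamma(s)$ is a smooth function of $\exp(-s)$ up to the value $0$, where it equals a point $x^*=(y^*,w^*)$ as in (G4).*

**Proof:** Compactify $\mathbb R^n$ to a ball, using the coordinates $(x/|x|,1/|x|)$ near its boundary. By (G2), the closure of $\mathcal E$ is a compact $r$-manifold with boundary $\mathcal E_\infty$, and it meets the boundary of the ball transversally.

If $r=1$, take the half-branch covered by the given path and prolong it slightly past the origin. The sets in (G5) are empty, so its $y$-component is embedded.

If $r\ge2$, deleting the finite set in (G3) does not disconnect $\mathcal E_0$. Join the origin to a point as in (G4) by an embedded arc that avoids this set and is transverse to the boundary, and prolong it past the origin. Since $k\ge3$, (G5) and multijet transversality (Golubitsky and Guillemin, 1973) allow us to perturb the arc, keeping the origin on it, so that its $y$-component is an injective immersion. Reparametrize it so that $s=\log|\gamma(s)|$ for large $s$. ∎

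In Sections 3.2–3.4, the plant is generic and $\gamma$ is as in Lemma 3. We divide the vector fields by a smooth positive function equal to $|x|^{D-1}$ for $|x|\ge1$; for the leading system we divide by $|x|^{D-1}$ everywhere. This does not change the orbits.

### 3.2 A Trapping Region Along the Equilibria

The next lemma produces a slow motion in either direction along a family of orbits.

**Lemma 4.** *Let $\Sigma$ be a compact embedded arc of equilibria, or cylinder of periodic orbits, of a smooth control system on an orientable manifold, with smoothly varying inputs. Label the orbits by $\tau$, and let $X$ be the vector field of the motion on $\Sigma$. Suppose that the linearization along each orbit, modulo $X$, is stabilizable. Then there are coordinates $(q,\xi)\in\Sigma\times\mathbb R^j$ near $\Sigma$, and a feedback $v^0+hv^1$ with a scalar parameter $h$, such that*
$$\begin{aligned}\dot q&=X(q)+O(|\xi|+|h|),\\ \dot\tau&=\beta(q)h+O(|\xi|^2+h^2),\\ \dot\xi&=H(q)\xi+b(q)h+O(|\xi|^2+h^2).\end{aligned}\tag{2}$$
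*The function $\beta$ has mean one on each orbit, and some smooth $P(q)\succ0$ satisfies $XP+H^\top P+PH\prec0$. If such objects are already given on an end portion of $\Sigma$, they can be kept on a smaller end portion.*

**Proof:** The normal bundle is trivial. In tubular coordinates, and with an input increment $\tilde v$, the linearization is
$$\delta\dot\tau=l\xi+b_0\tilde v,\qquad \dot\xi=A\xi+B_1\tilde v .$$
The second equation is stabilizable. So on each orbit there are $Q\succ0$ and $Y$ with
$$-XQ+AQ+QA^\top+B_1Y+Y^\top B_1^\top\prec0$$
(see Brunovský, 1969, for the periodic case). This condition is open and convex. A partition of unity in $\tau$ therefore gives smooth $Q,Y$ on $\Sigma$ that extend the given ones. Apply the feedback $YQ^{-1}\xi$, let $H=A+B_1YQ^{-1}$ and $P=Q^{-1}$, and update $l$.

Since $H$ is exponentially stable, $X\ell+\ell H=-l$ has a unique smooth solution $\ell$ on $\Sigma$. Replacing $\tau$ by $\tau+\ell\xi$ gives $\delta\dot\tau=\hat b_0\tilde v$. Stabilizability prevents $\hat b_0$ from vanishing on a whole orbit. Take $v^1=\hat b_0^\top/\operatorname{mean}|\hat b_0|^2$. A cutoff in $\tau$ joins this feedback to the given one. ∎

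Apply the lemma to $\dot y=g(y,w)$, with input $w$, along the $y$-component of $\gamma$. Use $s$ as the label, and for large $s$ scale $w$ and the normal coordinates by $\exp(-s)$. The coefficients are then smooth functions of $\exp(-s)$, and the limiting linearization is controllable by (G4). Thus the proof applies on the compact interval $[-4,\infty]$, and all estimates are uniform in $s$.

Call the resulting feedback $\phi(y)+h\phi_1(y)$. Introduce coordinates $e\in\mathbb R$ and $\tilde e\in\mathbb R^{r-1}$ by
$$w=\phi(y)+e\,\phi_1(y)+\Phi(y)\tilde e,$$
where the columns of $\Phi$ form a basis of $\ker\hat b_0$, scaled like $w$. The input $v$ can assign the derivatives of $e$ and $\tilde e$ freely. Impose $\dot{\tilde e}=-\tilde e$, and put $\zeta=(\xi,\tilde e)$.

We now have coordinates $(s,\zeta,e)$ near $\gamma$. The derivative $\dot e$ is still free, and $\dot s,\dot\zeta$ do not depend on it. The linear part of $\dot\zeta$ is block triangular and Hurwitz in $\zeta$. Let $\rho^2$ be a large multiple of a corresponding quadratic Lyapunov function. For small $\rho$ and $|e|$,
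$$\tfrac{d}{dt}\rho^2\le-2c\rho^2+Ce^2,\qquad |\dot s-e|\le c\rho^2+Ce^2, \tag{3}$$
with the same $c$ in both inequalities.

Freezing $\exp(-s)=0$ gives homogeneous limits of all these objects. They belong to the leading system near the ray through $x^*$, and (3) holds for them too. We keep the same names for the limit coordinates.

Next, fix a unit vector $a\in\operatorname{im}B$ such that

- $\partial_ae>0$ at $x^*$;
- $(p_\infty'(a),a)$ is controllable;
- neither $g_\infty(a)$ nor $g_\infty'(x^*)a$ is a multiple of $y^*$.

The first condition defines an open half-space. The others are Zariski open and invariant under rescaling of $a$, including a change of sign. They are nonempty by (G1) and (G4). For the last one, note that if $g_\infty'(x^*)\operatorname{im}B\subset\mathbb Ry^*$, then $\operatorname{im}B+\mathbb Rx^*$ would be a proper $p_\infty'(x^*)$-invariant subspace.

Choose a smooth function $m(s)\in[-2,1]$ with $m=-2$ for $s\le-1$, $m=1$ for $s\ge1$, $sm(s)>0$ for $s\neq0$, and $m'(0)>0$. For parameters $\rho_0,\epsilon,\eta>0$, put $\hat e=e+\epsilon m(s)$ and
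$$\begin{aligned}\mathcal B&=\{\rho\le2\rho_0,\ s-\rho^2\ge-3,\ -\epsilon\le\hat e\le3\epsilon\},\\ \mathcal B^\circ&=\mathcal B\cap\{\rho\le\rho_0,\ s-\rho^2\ge-2\},\\ \mathcal T&=\mathcal B^\circ\cap\{\hat e\le3\epsilon/2\}.\end{aligned}$$
The *top* of $\mathcal B$ is the face $\hat e=3\epsilon$. The *local law* is the feedback near $\mathcal B$ that imposes $\dot{\tilde e}=-\tilde e$ and
$$\dot{\hat e}=\eta\,\hat e(\hat e-2\epsilon)+\chi. \tag{4}$$
Here $\chi\in[0,1]$ is a smooth function that is independent of $s$ for large $s$. It equals $1$ on all faces of $\mathcal B$ other than the top. It vanishes where $\rho\le\rho_0$, $s-\rho^2\ge-2$ and $\hat e\ge-\epsilon/2$. The homogeneous limits of the three sets carry the subscript $\infty$.

**Lemma 5.** *Let $\rho_0$ be small, let $\epsilon$ be small depending on $\rho_0$, and let $\eta\le1$. Under the local law:*

*(i) The vector field points strictly into $\mathcal T$ on $\partial\mathcal T$. All trajectories in $\mathcal T$ converge to the origin, which is locally exponentially stable.*

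*(ii) $\dot{\hat e}>0$ on $\partial\mathcal B$, and $\mathcal B$ can be left only through its top. A bounded trajectory that stays in $\mathcal B$ enters $\mathcal T$.*

*Moreover:*

*(iii) $\hat e$ extends from a neighborhood of $\mathcal B$ to a smooth function on $\mathbb R^n$, with $\partial_w\hat e\ne0$ everywhere and $\partial_a\hat e>0$ outside a compact set.*

**Proof:** In $\mathcal B$ we have $|e|\le5\epsilon$, so (3) makes $\rho$ strictly decreasing where $\rho\ge\rho_0$. Where $s-\rho^2\le-2$, we have $s\le-1$ and $e\ge\epsilon$, so $s-\rho^2$ increases at a rate of at least $\epsilon/2$. Together with (4), this gives the statements about the boundaries. It also shows that a trajectory staying in $\mathcal B$ enters $\mathcal B^\circ$.

In $\mathcal T$, $\hat e$ tends to zero exponentially. By (3), the function $U=\int_0^sm+2\rho^2$ satisfies
$$\dot U\le-\tfrac\epsilon2m(s)^2-2c\rho^2+C_\epsilon\hat e^2 .$$
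This proves (i). A trajectory that stays in $\mathcal B^\circ$ and avoids $\mathcal T$ has $\hat e\equiv2\epsilon$. Then $e\ge\epsilon$, and $s\to\infty$ by (3). This proves (ii).

For (iii), it suffices to extend $e$, since $m(s)$ depends only on $y$. We have $e=\ell(y)(w-\phi(y))$ for a nonzero row vector $\ell$, and $\ell a>0$ for large $s$. Choose a smooth path $\Theta(s)\in SO(r)$, equal to $I$ for large $s$, such that $\ell\Theta a>0$ near $\gamma$. For $r=1$, take $\Theta=1$. With a cutoff $\chi_1(y)$, the function
$$\chi_1\,\ell\,\Theta(s)(w-\phi)+(1-\chi_1)\,a^\top x$$
has a positive derivative along $a$ everywhere. Compose it with the map
$$(y,w)\mapsto\big(y,\ \phi+\Theta(s+\psi)^{-1}(w-\phi)\big).$$
Here $\psi=\psi(y,|w-\phi|)\ge0$ vanishes near $\gamma$, and it is so large outside a slightly bigger neighborhood that $\Theta(s+\psi)=I$ there. This map is a compactly supported diffeomorphism that preserves $y$. The composition equals $e$ near $\gamma$ and has the required properties. ∎

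### 3.3 A Cylinder of Outward Orbits

We now work with the leading system on the compact manifold
$$\mathbb H=(\mathbb R^n\setminus\{0\})\,/\,(x\sim\exp(2)x).$$
A feedback with $v(\exp(2)x)=\exp(2D)v(x)$ defines a flow on $\mathbb H$. Put $\alpha=a^\top x$, and let $\pi$ be the orthogonal projection onto $a^\perp$. We use two families of invariant rays.

*Rays near $x^*$.* Impose $\dot e=0$. The implicit function theorem gives invariant rays $\zeta=\bar\zeta(e)$, $|e|\le e_0$, on which $\dot s=e+O(e^2)$. They form a surface $\Sigma_*$. With $\dot e=h$, $\tau=e$ and $\xi=\zeta-\bar\zeta(e)$, the equations (2) hold near $\Sigma_*$, with $\beta=1$. The map $g_\infty'(x^*)$ sends the tangent plane of $\Sigma_*$ into $\mathbb Ry^*$. Hence $a$ is not tangent to $\Sigma_*$.

*Rays near $a$.* For $\alpha>0$, put $\omega=\pi x/\alpha$ and $G(\omega)=\pi p_\infty(a+\omega)$. If an input along $a$ imposes $\dot\alpha=\mu\alpha^D$, then, in the original time,
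$$\dot\omega=\alpha^{D-1}\big(G(\omega)-\mu\omega\big). \tag{5}$$
For $\kappa=1/\mu\in(0,\kappa_0]$, this equation has the equilibrium
$$\omega(\kappa)=\kappa G(0)+\kappa^2G'(0)G(0)+O(\kappa^3).$$
The corresponding outward rays form a surface $\Sigma_a$. The vectors $G(0)$ and $G'(0)G(0)$ are independent because $(p_\infty'(a),a)$ is controllable. Also, $G(0)$ is not parallel to $\pi x^*$.

Consequently, for small $e_0$ and $\kappa_0$, the map $\pi$ embeds $\Sigma_*$ and $\Sigma_a$, and the two images have disjoint closures. Along all rays of both families, $(p_\infty'(x),B)$ is controllable.

Call a trajectory *regular* if its linearization is controllable.

**Lemma 6.** *Let $\tilde p$ be a polynomial of degree $D$ with leading part $p_\infty$, and let $z_0$ be an equilibrium of $\dot z=\tilde p(z)+Bv$ with controllable linearization. There is an input in $L^2(0,1)$, depending continuously on $z\in\mathbb R^n$, that steers $z$ to $z_0$ along a regular trajectory. For $z=z_0$, this trajectory is constant.*

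**Proof:** Call $b\in\mathbb R^n$ *free* if, for all $z$, $\lambda\in\mathbb R$ and $\delta>0$, a piecewise constant input steers $z$ to within $\delta$ of $z+\lambda b$ in time at most $\delta$. We require its values and switching times to depend continuously on $(z,\lambda,\delta)$, and its duration to be zero when $\lambda=0$. By concatenation, the free vectors form a subspace.

The columns of $B$ are free: apply the input $L\lfloor\lambda\rceil^{1/2}$ for the time $|\lambda|^{1/2}/L$, with $L$ large.

If $b$ is free, then so is $p_\infty(b)$. Move by $L\lfloor\lambda\rceil^{1/(2D)}b$, apply zero input for the time $|\lambda|^{1/2}L^{-D}$, and move back. Because $D$ is odd, the middle step displaces the state by $\lambda p_\infty(b)+O(1/L)$, locally uniformly. In both cases, take for $L$ a sufficiently large continuous function of $(z,\lambda,\delta)$.

The free subspace thus contains $a$ and is invariant under $p_\infty$, hence under $p_\infty'(a)$. It is therefore $\mathbb R^n$. Moving along a basis, we get close to $z_0$ in time less than $1/2$. Hold the equilibrium input until time $1/2$. On $[1/2,1]$, remove the remaining error with a smooth local right inverse of the endpoint map. This last piece is close to $z_0$, so it is regular. ∎

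**Lemma 7.** *The outward end of $\Sigma_*$ can be joined to $\Sigma_a$ by a compact cylinder of closed orbits in $\mathbb H$, giving a smooth surface $\Sigma$. Each of these orbits winds once outward and has controllable linearization modulo the direction of motion. The map $\pi$ is an injective immersion of $\Sigma$ into $(a^\perp\setminus\{0\})/\exp(2)$.*

**Proof:** Consider the auxiliary system
$$\dot z=p_\infty(z)-z+Bv. \tag{6}$$
If $z(t)$ is a nonvanishing $2$-periodic solution, then $x=\exp(t)z(t)$ is, up to a time change, a trajectory of the leading system. It closes in $\mathbb H$ and winds once outward. Outward invariant rays correspond to nonzero equilibria of (6). Let $z_0$ and $z_1$ correspond to the two end rays.

*Step 1: a path of regular periodic solutions.* For $\theta\in[0,1]$, rest at $z_0$ for the time $1-\theta$. Then follow, for the time $\theta$, the trajectory of Lemma 6 from $z_0$ to $z_1$. Then return to $z_0$ in unit time by Lemma 6. This deforms the constant solution $z_0$ into a loop $z_0\to z_1\to z_0$ through regular $2$-periodic solutions. Exchanging $z_0$ and $z_1$ gives the same loop up to a time shift. Hence $z_0$ and $z_1$ are joined by a continuous path of such solutions.

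*Step 2: smoothing.* The map $(z(0),v)\mapsto z(2)-z(0)$ is a submersion in $v$ along this compact path. Fourier truncation and the implicit function theorem therefore move the path into the finite-dimensional manifold $\mathcal L_J$ of regular periodic solutions whose inputs are trigonometric polynomials of degree at most $J$. We may take the new path $z_\tau$ to be smooth and to continue the two families of rays at its ends.

These solutions are analytic in $t$, so their linearizations are controllable on every subinterval. The linearized periodic solutions can thus take arbitrary values at any two distinct times. By density and compactness, for large $J$ the evaluation at one time is a submersion on $\mathcal L_J$ along the path. The same holds for evaluation at two times whose distance is at least a prescribed number.

*Step 3: general position.* Apply jet and multijet transversality to the path, keeping the end families fixed. The following events are avoided by an arbitrarily small perturbation.

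- $\pi z=0$ or $g_\infty(z)=0$. These have codimensions $n-1$ and $k\ge3$, against the two parameters $(\tau,t)$. Avoiding the second gives $\pi\dot x\ne0$.
- $\pi\partial_\tau x$ is parallel to $\pi\dot x$. This has codimension $n-2$, against two parameters.
- Two points with different $\tau$ have the same image. This has codimension $n-1\ge5$, against four parameters.

The projection is now an immersion, so two points with equal $\tau$ and the same image have times that are uniformly separated. This separation persists under $C^1$-small perturbations. Enlarge $J$ as in Step 2 and perturb once more, avoiding both kinds of coincidence. The new event has codimension $n-1$, against three parameters. ∎

Label the orbits of $\Sigma$ by $\tau$, equal to $e$ on $\Sigma_*$ and increasing toward the ray through $a$.

### 3.4 Feedback Design at Infinity

We use two elementary facts repeatedly. An inequality $\dot F>0$ is affine in $v$, so feedbacks that satisfy it can be patched by a partition of unity. Where $\partial_aF>0$, it holds as soon as $Bv$ is a large positive multiple of $a$.

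**Lemma 8.** *For suitable $\rho_0,\epsilon,\eta$, which also satisfy Lemma 5, the following objects exist:*

- *an open circular cone $\mathcal C$ around $-a$ whose closure misses $\mathcal B_\infty$, with complement $M$ in $\mathbb R^n\setminus\{0\}$;*
- *a smooth function $S$ on $M$, with $\partial_aS>0$ and $S(\exp(2)x)=S(x)+2$;*
- *a smooth feedback $v_\infty$ on $\mathbb R^n\setminus\{0\}$, with $v_\infty(\lambda x)=\lambda^Dv_\infty(x)$ for some $\lambda>1$.*

*For the leading system under $v_\infty$, they have these properties.*

*(i) $v_\infty$ equals the limit of the local law near $\mathcal T_\infty$.*

*(ii) $|x|$ decreases strictly on $\overline{\mathcal C}$, and $\partial\mathcal C$ is crossed transversally into $M$.*

*(iii) $\dot S>0$ on $M\setminus\operatorname{int}\mathcal T_\infty$. The same holds on $\mathcal B_\infty\setminus\operatorname{int}\mathcal T_\infty$ under the limit of the local law.*

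*(iv) Every trajectory in $M$ enters $\operatorname{int}\mathcal T_\infty$.*

**Proof:** We regard cones as subsets of $\mathbb H$.

*Step 1: a height function.* Choose $r_0$ so small that $\{|\omega|\le2r_0\}$ meets $\Sigma$ only in $\Sigma_a$, with $\omega'(\kappa)$ close to $G(0)$ there. Fix $\mu$ larger than the Lipschitz constant of $G$ on this set, and so large that $\omega_N=\omega(1/\mu)$ satisfies $|\omega_N|<r_0/2$. Let $N$ be the corresponding ray, and put
$$\mathcal N=\{|\omega-\omega_N|\le r_0\}.$$
Cut $\Sigma$ slightly beyond $N$, and relabel so that it ends at $\tau=\tau_N+3$. Choose $\mathcal C$ with closure disjoint from $\Sigma$ and $\mathcal N$.

There is a smooth function $W$ on $M$ with the following properties:

- $W=W_N-|\omega-\omega_N|^2$ near $\mathcal N$, for a large constant $W_N$;
- $W=e$ near the ray through $x^*$;
- on $\Sigma$, $W=W^0(\tau)$, with $(W^0)'>0$ for $\tau<\tau_N$;
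- $\partial_aW>0$ outside $\operatorname{int}\mathcal N$.

Indeed, consider a line parallel to $a$ with $\pi x\neq0$. It meets $\mathcal N$ in a terminal half-line, at whose endpoint $\partial_aW>0$. By Lemma 7 it meets $\Sigma$ at most once, and it is not tangent to $\Sigma$. The value prescribed on $\Sigma\setminus\mathcal N$ is smaller than the value on $\partial\mathcal N$. So the requirements can be met over a neighborhood of each value of $\pi x$. They are convex and are preserved by a partition of unity in $\pi x$.

Choose a *base feedback* $v_b$ that imposes (5) on $\mathcal N$ and is large along $a$ elsewhere. By (5), it can be chosen so that $\dot W>0$ on $M\setminus N$ and (ii) holds.

*Step 2: a clock.* Choose a smooth $S_0$ with $S_0(\exp(2)x)=S_0(x)+2$ that equals $\log\alpha$ near $\mathcal N$, equals $s-\rho^2$ near the ray through $x^*$, and increases strictly along the orbits of $\Sigma$ with $\tau>0$. On the middle cylinder, the time $t$ of (6) is such a function. Cutoffs in $\tau$ join it to the other two.

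Let $\psi$ be smooth, constant on $W(\mathcal N)$, with $\psi'>0$ below this range and $\psi'=1$ near $0$. Put
$$S=S_0+\Lambda\psi(W).$$
For large $\Lambda\ge1$, we have $\partial_aS>0$ on $M$. Enlarge $v_b$ along $a$ outside $\mathcal N$ so that $\dot S>0$ on $M$ under $v_b$.

*Step 3: the parameters.* Apply Lemma 4 to $\Sigma$, keeping the given coordinates and feedback near $x^*$. Choose $\rho_0$ and then $\epsilon\ll\rho_0^2$ so small that Lemma 5 holds and $\mathcal B_\infty$ lies where these coordinates, the estimates (2), and the formulas $W=e$ and $S_0=s-\rho^2$ are valid.

On $\mathcal B_\infty$ we have $\hat e=e+\epsilon$, so (3) and (4) give
$$\dot S\ge e+c\rho^2-Ce^2+\Lambda(\chi-\eta\epsilon^2).$$
At a point of $\mathcal B_\infty\setminus\operatorname{int}\mathcal T_\infty$, one of $\rho\ge\rho_0$, $e\ge\epsilon/2$, $\chi=1$ holds. Hence $\dot S>0$ there for small $\eta$. This is the second part of (iii).

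Put $h_1(\tau)=\tau^2-\epsilon^2$. Choose a smooth $h_2$ that equals $h_1$ for $\tau\le3\epsilon/4$ and is negative for all $\tau\ge\epsilon/4$. The *tube law* $i$ is $v^0+\eta h_i(\tau)v^1$. Near $\Sigma\cap\mathcal B_\infty\cap\{\tau\ge0\}$, tube law 1 coincides with the local law.

Write $|\xi|_P^2=\xi^\top P\xi$. Fix $\delta_0$ so small that, for small $\eta$, both tube laws give $\dot S>0$ on $\{\tau\ge\epsilon/8,\ |\xi|_P\le2\delta_0\}$, and this set meets $\mathcal B_\infty$ only where $\rho<\rho_0$. By (2), both laws satisfy
$$\tfrac d{dt}|\xi|_P^2\le-c|\xi|_P^2+C\eta^2 \tag{7}$$
there. Define the open set
$$\mathcal O=\operatorname{int}\mathcal T_\infty\ \cup\ \{\epsilon/4<\tau<\tau_N+1,\ |\xi|_P<\delta_0\}.$$
Fix $\delta>0$ such that $\{W\ge W_N-3\delta\}$ is contained in $\mathcal O\cap\operatorname{int}\mathcal N$. From now on only $\eta$ is decreased.

*Step 4: collecting all trajectories near $\Sigma$.* Under tube law 1, the ray $Q=\{\tau=\epsilon,\ \xi=0\}$ is invariant. Consider the orbits that tend to $Q$ in backward time. By (7), they satisfy $\xi=O(\eta)$. Those with $\tau<\epsilon$ run into $\mathcal T_\infty$. Those with $\tau>\epsilon$ leave $\mathcal B_\infty$ through its top, and we now show that they climb to $N$.

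Let $\xi_1(q)$ be the solution of $X\xi_1=H\xi_1+b$. Along these orbits, (2) gives
$$\tfrac d{dt}(\xi-\eta h_1\xi_1)=H(\xi-\eta h_1\xi_1)+O(\eta^2),$$
so $\xi=\eta h_1\xi_1+O(\eta^2)$. Expand $W=W^0(\tau)+l(q)\xi+O(|\xi|^2)$. Then
$$\dot W=\eta h_1\big[(W^0)'\beta+X(l\xi_1)\big]+O(\eta^2).$$
The bracket has mean $(W^0)'$ on each closed orbit. It therefore equals $(W^0)'+XW_1$ for a smooth function $W_1$, which we may take to vanish near $\mathcal B_\infty$. Extend $h_1W_1$ smoothly to $M$, keeping it zero near $\mathcal B_\infty$, and put $W_\eta=W-\eta h_1W_1$. Along the orbits in question,
$$\dot W_\eta=\eta h_1(W^0)'+O(\eta^2). \tag{8}$$

Let $\mathcal N_\eta=\{W_\eta\ge W_N-2\delta\}$. For small $\eta$, this set lies in $\mathcal O$ and contains $\{W\ge W_N-\delta\}$ in its interior. Between the top of $\mathcal B_\infty$ and $\mathcal N_\eta$, the product $h_1(W^0)'$ has a positive lower bound. By (8), these orbits reach $\mathcal N_\eta$ with $\dot W_\eta>0$, and they stay in $\mathcal O$ on the way. Their segments from the top of $\mathcal B_\infty$ to $\mathcal N_\eta$ form a compact set $\mathcal U$.

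Patch the local law near $\mathcal B_\infty$, tube law 1 near $\mathcal U$, and $v_b$ elsewhere. With small enough cutoff regions, we obtain a feedback $v_1$ that satisfies (i)–(iii) and
$$\dot W_\eta>0\quad\text{on } M\setminus\operatorname{int}(\mathcal B_\infty\cup\mathcal N_\eta). \tag{9}$$

We claim that every complete orbit of $v_1$ in $M$ lies in $\mathcal O$. By (9), $\mathcal N_\eta$ is forward invariant, and an orbit that leaves $\mathcal B_\infty$ never returns to it. Also by (9), no backward orbit can stay outside both sets. Thus a complete orbit either lies in $\mathcal N_\eta$, or lies in $\mathcal B_\infty$ for all sufficiently negative times.

In the second case it lies in $\mathcal B^\circ_\infty$ at those times, because $\rho$ decreases strictly where $\rho\ge\rho_0$. By (4), either it is contained in $\operatorname{int}\mathcal T_\infty$, or $e\to\epsilon$ in backward time. In the latter case, contraction of $\xi$ shows that it equals $Q$ or tends to $Q$ in backward time. We have just followed these orbits into $\mathcal T_\infty$ or $\mathcal N_\eta$, so the claim holds.

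The set $M$ is compact in $\mathbb H$ and forward invariant. Its global attractor is the union of its complete orbits. Hence there are a time $T_1$ and a compact set $K\subset\mathcal O$ such that, under $v_1$, every trajectory in $M$ lies in $K$ at all times after $T_1$.

*Step 5: sweeping.* Let $v_2$ equal tube law 2 on $\{\epsilon/4\le\tau\le\tau_N+2,\ |\xi|_P\le\delta_0\}$, and patch it with $v_1$ in a slightly larger tube. The two feedbacks agree near $\mathcal T_\infty$, so $v_2$ also satisfies (i)–(iii).

Consider a trajectory of $v_2$ that starts in the tube part of $\mathcal O$. By (7), it keeps $|\xi|_P\le\delta_0$. Integrating (2), and using that $\beta$ has mean one, gives
$$\tau(t)\le\tau(0)+C\delta_0^2+C\eta-c\eta t$$
as long as it remains in the tube. We may assume that $\delta_0$ and $\eta$ were chosen with $C\delta_0^2+C\eta<1$. The trajectory then cannot reach $\tau=\tau_N+2$. It enters $\operatorname{int}\mathcal T_\infty$ within a uniform time $T_2$.

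*Step 6: switching by the clock.* Define
$$v_\infty=(1-\vartheta(S))\,v_1+\vartheta(S)\,v_2$$
on $M$, and $v_\infty=v_b$ on $\mathcal C$. Here $\vartheta:\mathbb R\to[0,1]$ is smooth and periodic, and its period is an even integer. Properties (i)–(iii) hold by convexity. Outside $\operatorname{int}\mathcal T_\infty$ we have $c\le\dot S\le C$, and the velocity is bounded, with constants that do not depend on $\vartheta$.

In each period, let $\vartheta$ be zero on an interval longer than $CT_1$, then rise to one on a very short interval, and then stay at one on an interval longer than $CT_2$. A trajectory that avoids $\operatorname{int}\mathcal T_\infty$ has $S\to\infty$, so it passes through all three intervals. It is in $K$ after the first, still in $\mathcal O$ after the second, and enters $\operatorname{int}\mathcal T_\infty$ during the third. This contradiction proves (iv). ∎

### 3.5 Data-Driven Sliding Variable Design

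**Theorem 1.** *Let Assumption 1 hold, and let the plant be generic. Consider the following statements.*

*(a) $\mathcal E$ contains an unbounded path of stabilizable points starting at the origin.*

*(b) There are a smooth $\varphi$ with $\varphi(0)=0$ and constants $\delta,C>0$ such that every plant with $\|\tilde{\mathcal S}-\mathcal S\|\le\delta$ is ISS under $v=\varphi(x)$, with*
$$\limsup_{t\to\infty}|x(t)|\le C\min\{\|d_1\|_\infty,\ \|d_1\|_\infty^{1/D}\}. \tag{10}$$

*(c) Some continuous static feedback makes the origin of $\dot x=p(x)+Bv$ GAS.*

*(d) $\mathcal E_0$ is unbounded.*

*Then (a) ⇒ (b) ⇒ (c) ⇒ (d). If $r\ge2$, all four statements are equivalent.*

*If (b) holds, every data set with noise-to-signal ratio at most $\delta^2/4$ is informative. If (d) fails, no data set is informative.*

**Proof:** The implication (b) ⇒ (c) is immediate, and (c) ⇒ (d) is Lemma 1. For $r\ge2$, (d) ⇒ (a) is contained in Lemma 3. Assume (a), and take the objects of Lemmas 5 and 8.

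*Step 1: an outer and an inner feedback.* Near $\mathcal T_\infty$, add to $v_\infty$ the difference between the local law and its homogeneous limit, using a homogeneous cutoff. The resulting feedback $v_{\rm out}$ differs from $v_\infty$ by $o(|x|^D)$. For the true plant and for $|x|\ge R$, with $R$ large, it satisfies:

- it equals the local law on $\mathcal T$;
- property (ii) of Lemma 8 holds;
- $\dot S>0$ on $M\setminus\operatorname{int}\mathcal T$.

Moreover, every trajectory of $v_{\rm out}$ that starts sufficiently far out in $M$ enters $\mathcal T$. This follows from Lemma 8(iv), compactness modulo the scaling $\lambda$, and continuous dependence on finite time intervals.

Next, let $v_{\rm in}$ be a smooth feedback on $\mathbb R^n$ that equals the local law on $\mathcal B$, gives $\dot{\hat e}>0$ outside $\operatorname{int}\mathcal B$, and has the three listed properties for $|x|\ge R$. After enlarging $R$, such a feedback exists by patching. On $\partial\mathcal B$, the local law satisfies the required inequalities, by Lemmas 5(ii) and 8(iii). Elsewhere in $\{|x|\ge R\}$, a large input along $a$ satisfies them all. In $\{|x|<R\}$, only $\dot{\hat e}>0$ is required, and $\partial_w\hat e\ne0$.

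Every bounded trajectory of $v_{\rm in}$ enters $\mathcal T$. Indeed, it cannot remain outside $\operatorname{int}\mathcal B$ forever, and it cannot return to $\mathcal B$ after leaving through the top. So it eventually stays in $\mathcal B$, and Lemma 5(ii) applies.

*Step 2: global stability.* Choose $R_1>R$ so large that every value of $S$ on $M\cap\{|x|\ge R_1\}$ exceeds every value on $M\cap\{|x|=R\}$. Let $\varphi$ equal $v_{\rm in}$ for $|x|\le R_1$, equal $v_{\rm out}$ for $|x|\ge2R_1$, and be a smooth convex combination in between. It retains the three listed properties and equals the local law on all of $\mathcal T$. Solutions are complete in the normalized time.

Suppose that a trajectory never enters $\mathcal T$. If it visits $M\cap\{|x|\ge R_1\}$, then it stays in $M\cap\{|x|>R\}$ and $S$ increases without bound. It thus gets arbitrarily far out, and it enters $\mathcal T$ by Step 1. Otherwise, it can have $|x|\ge R_1$ only in $\mathcal C$, where $|x|$ decreases strictly. It is then eventually a bounded trajectory of $v_{\rm in}$, and again it enters $\mathcal T$.

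Both cases are contradictory. By Lemma 5(i), the origin is GAS and locally exponentially stable. This also holds in the original time.

*Step 3: robustness.* Under $v_\infty$, every trajectory of the leading system tends to zero. It either stays in $\mathcal C$, or it enters $\mathcal T_\infty$, where $e\to-\epsilon$ and $s\to-\infty$ by (3). Let $\Psi_t$ be the normalized flow. Compactness modulo scaling gives a time $T$ with $|\Psi_T(x)|\le|x|/2$ for all $x\neq0$. Define
$$V(x)=\exp\Big(\frac2T\int_0^T\log|\Psi_t(x)|\,dt\Big).$$
Then $V(\lambda x)=\lambda^2V(x)$, and $\dot V\le-cV$ along $\Psi_t$. In the original time, this reads
$$V'(x)(p_\infty+Bv_\infty)\le-c|x|^{D+1}.$$
Also, $|V'|\le C|x|$ and $\varphi=v_\infty+o(|x|^D)$. Hence, for all plants close to $\mathcal S$, the function $V$ decreases strictly when $|x|\ge C(1+|d_1|^{1/D})$.

The nominal closed loop has a smooth, proper, strict Lyapunov function (Kurzweil, 1956). On a fixed compact set and outside a small ball, this function still decreases for nearby plants and small $d_1$. Inside that ball, the quadratic Lyapunov function of the linearization gives local exponential stability and a linear gain, because $\tilde p(0)=0$ and $\varphi(0)=0$.

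These three estimates give a linear asymptotic gain for small $\|d_1\|_\infty$ and a gain of order $\|d_1\|_\infty^{1/D}$ otherwise. This is (10). Local stability together with an asymptotic gain is equivalent to ISS (Sontag and Wang, 1996). Thus (b) holds.

*Step 4: data.* Every consistent plant satisfies $\|(\tilde{\mathcal S}-\mathcal S)\mathcal G\|\le2\lambda_{\max}(\mathcal Y)^{1/2}$. A ratio of at most $\delta^2/4$ therefore gives $\|\tilde{\mathcal S}-\mathcal S\|\le\delta$, and the data are informative. Conversely, the true plant is always consistent, so informative data imply (c) and hence (d). ∎

**Remark 1.** Condition (d) can be decided from the coefficients by computing the connected components of a real algebraic set (Basu et al., 2006). By (G2), it is unchanged by small perturbations of a generic plant. It can therefore be read from a least-squares estimate once the noise is small enough. The threshold depends on the plant. □

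**Remark 2.** Genericity refers to the full space of coefficients of degree at most $D$. It excludes plants whose true degree is below $D$, and it may exclude sparse ones. Unlike the virtual control of Samari et al. (2025), our $\varphi$ is not required to be polynomial. □

### 3.6 Second-Order Sliding Mode Controller Design

A standard high-gain argument now enforces $\sigma=v-\varphi(x)=0$. We use the super-twisting law (Levant, 1993),
$$u_i=-\sqrt L\,\lfloor\sigma_i\rceil^{1/2}+\nu_i,\qquad \dot\nu_i=-L\operatorname{sign}\sigma_i,\qquad \nu(0)=0, \tag{11}$$
with solutions understood in the sense of Filippov.

**Theorem 2.** *Let Assumption 2 and statement (b) of Theorem 1 hold. For every bounded set of initial states of (1), there is $L^*$ such that, for all $L\ge L^*$, the input (11) is continuous, all signals are bounded, and $\sigma=\dot\sigma=0$ after a finite time. The bound (10) holds regardless of $f$ and $d_2$. In particular, $(x,v)\to0$ if $d_1=0$.*

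**Proof:** We have $\dot\sigma=\Gamma u+\Delta$, where $\Delta=f+d_2-\varphi'(x)(p+Bv+d_1)$. Put $z=(\Gamma\nu+\Delta)/\sqrt L$. In the time $\bar t=\sqrt L\,t$,
$$\frac{d\sigma_i}{d\bar t}=-\Gamma_{ii}\lfloor\sigma_i\rceil^{1/2}+z_i,\qquad \frac{dz_i}{d\bar t}=-\Gamma_{ii}\operatorname{sign}\sigma_i+\frac{\dot\Delta_i}{L}.$$
For any positive gains, this system is uniformly globally finite-time stable when $|\dot\Delta|/L$ is below some $\delta_1>0$ (Moreno and Osorio, 2012). The initial values of $(\sigma,z)$ are bounded uniformly in $L\ge1$. Hence $|(\sigma,z)|\le R$ as long as $|\dot\Delta|\le\delta_1L$, with $R$ independent of $L$.

While $|(\sigma,z)|\le R+1$, ISS with respect to $d_1+B\sigma$ bounds $(x,v)$ independently of $L$. Then $|\dot\Delta|\le C(1+|\dot\sigma|)\le C\sqrt L$, which is below $\delta_1L$ for large $L$. The bounds therefore persist, and $(\sigma,z)$ vanishes after a finite time. From then on $v=\varphi(x)$, and (10) applies. ∎

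The threshold $L^*$ depends on the unknown system, the disturbance bounds, and the initial set.

## 4 Examples

**Controllable plants without a stabilizing virtual control.** Let
$$g=(y_1^2+|w|^2-w_1,\ y_2,\ \dots,\ y_k).$$
Then $g\ne0$ on the sphere $|x|=2$, and this persists for nearby plants. By Lemma 1, none of them has a continuous static global stabilizer. Yet a generic one has a controllable linearization at the origin, and by Lemma 6 every state can be steered to the origin in unit time.

**Perturbations of an uncontrollable plant.** Let $r\ge2$ and $g=(1+|x|^{D-1})y$. Every solution with $y(0)\ne0$ escapes in finite time, whatever the input. However, $\mathcal E=\{y=0\}$ is a regular zero set, also at infinity, so $\mathcal E_0$ stays unbounded under perturbation. By Theorem 1, almost every nearby plant is globally stabilizable by smooth static feedback.

**Plants beyond quadratic Lyapunov functions.** Let $r<k$, which includes $r=1$. If $x^\top Px$ is a strict Lyapunov function for some feedback, then the $k$-dimensional subspace $\ker B^\top P$ meets $\mathcal E$ only at the origin. We construct plants for which no such subspace exists.

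By compactness of the Grassmannian, there are finitely many $r$-dimensional discs in $\{y\ne0\}$ such that every $k$-dimensional subspace crosses one of them transversally at an interior point. Rescale the discs so that they are disjoint and lie in $\{|x|<1/2\}$. By $C^1$ polynomial approximation, there is a polynomial $g_2$ such that $-y+|y|^2g_2(x)$ has a regular zero set close to each disc. For all large odd $D$, the same holds for
$$g=-(1+|w|^{D-1})y+|y|^2g_2(x)$$
and for all nearby plants. None of these plants has a quadratic strict Lyapunov function under any feedback. In particular, for $r=1$, the condition of Samari et al. (2025) is infeasible for them with any data.

On the other hand, $\partial_yg$ is Hurwitz along $\{y=0\}$, also at infinity after scaling. This component therefore persists and consists of stabilizable points. Theorem 1 applies to every generic plant in this open set.

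## 5 Conclusion

For generic polynomial upper dynamics of odd degree $D\ge3$, with $n\ge6$ and $2\le r\le n-3$, a globally stabilizing static virtual control exists exactly when the origin is connected to infinity through equilibria. In that case, sufficiently accurate data are informative for a sliding variable. For one virtual input, we proved necessity, and we proved sufficiency along a stabilizable half-branch. It remains open what happens when both unbounded half-branches contain a nonstabilizable point. Lower dimensions and a tractable synthesis are also left open.
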